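# Stable and blind adoption maximization in competitive social networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adoption maximization; Conformity; Competitive influence; Approximate pure equilibrium

## Abstract

Adoption maximization under the conformity-aware independent cascade (C-IC) model assumes that the competitors' seeds are known and will not move. This paper gives guarantees without that assumption.

Our main result concerns any network and any number of influences with a common budget of at least two seeds. There are deterministic, possibly overlapping seed sets from which no influence, and no coalition of influences, can multiply its adoption by more than 400. They can be found in randomized polynomial time. For unequal budgets of at least two, the factor is multiplied by the ratio of the largest budget to the smallest. No factor below 2 is possible in general. If the common budget is large enough in terms of $\varepsilon$, the seed sets can also attain a $1-1/e-\varepsilon$ fraction of the optimal overall adoption, with factor $O(\varepsilon^{-2})$.

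We also study an influence that chooses random seeds without seeing its competitors. Against one competitor with the same budget, the best market share that can be guaranteed, as a ratio of expected adoptions, is $1/2$. We obtain $(1-1/e)/2-\varepsilon$ in polynomial time and prove that no larger constant is attainable in polynomial time unless NP = RP.

## 1. Introduction

Products that spread through a social network usually compete for the same users. Liu et al. [1] described this competition with the C-IC model. A seed may serve several influences, users forward every influence that activates them, and a user's choice is proportional to the number of recommendations. They posed two problems. In O-AM, a platform maximizes the overall adoption. In S-AM, one influence maximizes its own adoption against given competitive seeds. Both admit a $(1-1/e-\varepsilon)$-approximation.

**Challenge.** The competitors can solve S-AM too. On a directed cycle with two influences, either one can take almost every user by moving its seeds one step ahead of the other's. Repeatedly solving S-AM therefore need not settle, and its guarantee says nothing about the adoption that survives a response. Two questions arise. Can a platform assign seeds so that all influences approximately solve S-AM at once? What can a single influence secure without seeing its competitors?

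The first question involves a conflict. To leave no profitable opening anywhere, some seeds must be placed where they attract very few users. An influence that receives such seeds then wants to move.

The shared seeds of the C-IC model let us resolve this conflict. We use one part of the budgets for *guards*, which limit what any new seed set can win. We use another part for *copies* of seeds that are already in use. A copy reaches no user earlier than its original, so the copies can be rebalanced by a terminating local search.

**Contributions.** Our results are the following.

- For any number of influences with budgets of at least two, we compute seed sets from which no coalition gains a factor above $400\rho$, where $\rho$ is the ratio of the largest budget to the smallest. The factor does not depend on the network or on the number of influences. With large equal budgets, a larger constant is compatible with nearly the optimal approximation ratio for O-AM (Theorem 4.1).
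- The construction applies to every proportional contest with a common monotone submodular strength. In particular, Voronoi games with shared sites and arbitrary budgets of at least two facilities have 600-approximate pure equilibria (Corollary 5.6).
- For $r$ influences with equal budgets, one influence can blindly secure market share $(1-1/e)/(2(r-1))-\varepsilon$ in polynomial time. For $r=2$, this is optimal unless NP = RP (Theorems 4.2 and 7.2).

The constant 400 is far from our lower bound of 2. We do not settle stability for budgets of one seed, or whether the dependence on $\rho$ is necessary in the C-IC model.

Section 2 reviews earlier work and Section 3 gives the preliminaries. Section 4 defines the two problems and states the main theorems. Sections 5 and 6 develop the algorithms, Section 7 gives lower bounds, and Section 8 concludes. The proofs are collected in the Appendix.

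## 2. Related work

Kempe et al. [2] established the greedy guarantee for influence maximization (IM). Borgs et al. [3] introduced reverse sampling. Seddighin [4] and Zhang [5] recently obtained nearly linear running time for every budget. These works have a single decision maker.

### 2.1. Competitive IM and adoption maximization

Bharathi et al. [6], Carnes et al. [7], Lin and Lui [8], and Liu et al. [1] approximate the best response to known competitive seeds. Li et al. [9] and Ansari et al. [10] let competitors choose simultaneously, but restrict them to a few seeding algorithms or to preselected nodes. Wilder [11] approximates zero-sum games with submodular structure when the adversary's best response is tractable. In our blind problem, both best responses are NP-hard.

### 2.2. Equilibria of diffusion and location games

Bharathi et al. [6] and Goyal and Kearns [12] bound the inefficiency of equilibria. Alon et al. [13] and Tzoumas et al. [14] show that competitive diffusion games can lack pure equilibria. Dürr and Thang [15] show that deciding existence is NP-hard for Voronoi games on graphs.

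Positive results use additional structure. Ben-Porat and Tennenholtz [16] obtain a potential game from a particular attraction rule. Frongillo et al. [17] obtain pure equilibria when the number of players is large relative to the inverse of the smallest customer mass. We know of no earlier constant-factor guarantee for pure equilibria of competitive independent cascades on arbitrary networks with arbitrarily many players.

### 2.3. Stable committees and online learning

Cheng et al. [18] introduced stable lotteries over committees. Jiang et al. [19] rounded such lotteries repeatedly to obtain approximately stable committees. This is the closest earlier technique, and our Lemma 5.3 adapts their rounding to proportional shares.

A stable committee limits outsiders but promises nothing to its own members. Fish et al. [20] ask for both properties, for menus of public goods, and leave a gap between a constant and a linear factor. Their question is closely related to our one-seed case. The copies allow us to avoid it.

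Our other ingredients have familiar sources. Lemma 5.2 follows the approach of online submodular maximization [21]. The potential in Lemma 5.4 is a logarithmic analogue of Rosenthal's [22]. Section 6 combines the correlation-gap idea [23] with the comparison of ranks under a lottery, as in [18,24].

## 3. Preliminaries

The network is a directed graph $G=(V,E,p)$ with $n\ge2$ nodes and edge probabilities $p$. Influence $I_i$, for $1\le i\le r$, has a budget $k_i\le n$. A *profile* $\mathbf S=(S_1,\dots,S_r)$ is feasible if $|S_i|\le k_i$ for all $i$. The sets may overlap. Running times count operations on real numbers.

**Table 1.** Frequently used notations.

| Notation | Definition |
|---|---|
| $k$, $\bar k$, $\rho$ | the smallest budget, the largest budget, and $\bar k/k$ |
| $f_i(\mathbf S)$ | the expected number of users adopting $I_i$ |
| $\mathcal F(\mathbf S)$ | the overall adoption $\sum_i f_i(\mathbf S)$ |
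| OPT | the maximum of $\mathcal F$ over feasible profiles |
| $\omega$ | a scenario |
| $a_\omega(S)$ | the strength of $S$ in scenario $\omega$ |

### 3.1. Conformity-aware independent cascade model

We use the model of [1]. Initially, each seed is activated by all influences that selected it. A newly active node tries once to activate each inactive out-neighbor, and succeeds independently with the probability of the edge. A successful attempt transmits all influences that the sender received. A node collects all transmissions in the step in which it is first activated, and ignores later ones.

The node adopts an influence with probability proportional to the number of neighbors that transmitted it. A seed chooses uniformly among the influences that selected it.

### 3.2. Scenarios

A *scenario* $\omega$ consists of a uniformly random user $u$ and a live-edge graph, which keeps each edge independently with its probability. Let $d_\omega(s)$ be the live distance from $s$ to $u$.

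If $0<d_\omega(s)<\infty$, let $N_\omega(s)$ be the set of in-neighbors of $u$ that immediately precede $u$ on a shortest live path from $s$. Put $N_\omega(u)=\{u\}$. Define

$$c^d_\omega(S)=\Big|\bigcup_{s\in S:\ d_\omega(s)=d}N_\omega(s)\Big|.$$

The next lemma restates the reverse sampling computation of [1].

**Lemma 3.1.** *Let $d^*$ be the least distance $d_\omega(s)$ over all seeds. If $d^*<\infty$, then $u$ adopts $I_i$ with probability $c^{d^*}_\omega(S_i)/\sum_jc^{d^*}_\omega(S_j)$. Otherwise $u$ adopts nothing. The adoption $f_i$ is $n$ times the expectation of this probability.*

### 3.3. Standard tools

Besides the Hoeffding and Azuma inequalities, we use three known results.

**Greedy coverage [25].** For a weighted coverage function, $L$ greedy steps attain at least a $1-e^{-L/K}$ fraction of the value of any $K$ nodes. Afterwards, each node has marginal gain at most $1/L$ of the attained value.

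**Hedge [26, Theorem 2.2].** For any gain vectors $z^1,\dots,z^R\in[0,1]^V$, the Hedge algorithm chooses each distribution $x^t$ on $V$ from the earlier gains, and ensures

$$\sum_t z^t(s)\le\sum_t\langle x^t,z^t\rangle+\sqrt{R\ln n}\qquad\text{for all }s\in V. \tag{1}$$

**Hardness of coverage [27].** For every fixed $\varepsilon>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction.

## 4. Problem definition

### 4.1. Stable adoption maximization

**Definition 4.1.** A feasible profile $\mathbf S$ is *$\alpha$-stable* if, for every set $J$ of influences and every feasible profile $\mathbf T$ that agrees with $\mathbf S$ outside $J$,

$$\sum_{j\in J}f_j(\mathbf T)\le\alpha\sum_{j\in J}f_j(\mathbf S).$$

The case $|J|=1$ says that $\mathbf S$ is an $\alpha$-approximate pure Nash equilibrium. Equivalently, every $S_i$ is a $1/\alpha$-approximate solution of S-AM against the other seed sets.

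**Theorem 4.1.** *Suppose that every budget is at least two, and let $q$ be an integer with $2\le q\le k$. There is a randomized algorithm, running in time polynomial in $n$, $r$ and $\log(1/\delta)$, that with probability at least $1-\delta$ returns a feasible profile $\mathbf S$ such that:*

1. *$\mathbf S$ is $100q^2\rho$-stable;*
2. *$f_i(\mathbf S)\ge\mathcal F(\mathbf S)/(3qr)$ for every $i$;*
3. *if all budgets equal $k$ and $k\ge q^2$, then $\mathcal F(\mathbf S)\ge(1-1/e-2/q)\,\mathrm{OPT}$.*

*In particular, a $400\rho$-stable profile always exists.*

Randomness is used only to find the profile. It remains stable after all seeds are announced.

### 4.2. Blind adoption maximization

Here $I_1$ has budget $k_1$, and each of its $r-1\ge1$ competitors has budget $\ell\ge1$.

**Definition 4.2.** A random seed set $S_1$ with $1\le|S_1|\le k_1$ *secures share $\beta$* if, for all fixed sets $T_2,\dots,T_r$ of size at most $\ell$,

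$$\mathbb E f_1(S_1,T_2,\dots,T_r)\ge\beta\,\mathbb E\mathcal F(S_1,T_2,\dots,T_r).$$

The competitors may collude and may know the distribution of $S_1$, but they do not see its realization.

**Theorem 4.2.** *In time polynomial in $n$, $r$ and $1/\varepsilon$, one can sample a seed set that secures share $\beta-\varepsilon$, where*

$$\beta=\frac{1-(1-1/\ell)^{k_1}}{2(r-1)}\ \ge\ \frac{1-e^{-k_1/\ell}}{2(r-1)}. \tag{2}$$

## 5. Guard-and-copy seeding

We first rewrite the C-IC model as a proportional contest. We then select guards and copies, and combine them in Section 5.4.

### 5.1. Mathematical basis of the method

A *contest* has a finite set $\Omega$ of scenarios with weights $\mu_\omega>0$. Each scenario has a monotone submodular *strength* $a_\omega:2^V\to\mathbb R_{\ge0}$ with $a_\omega(\emptyset)=0$. With the convention $0/0=0$, the payoffs are

$$\hat f_i(\mathbf S)=\sum_\omega\mu_\omega\frac{a_\omega(S_i)}{\sum_ja_\omega(S_j)}.$$

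They sum to $\hat\sigma(\bigcup_iS_i)$, where $\hat\sigma(S)=\mu\{\omega:a_\omega(S)>0\}$. Strengths are subadditive, so $\hat\sigma$ is a weighted coverage function.

**Lemma 5.1.** *For $0<\xi<1$, one can construct a contest in time polynomial in $n$, $r$, $1/\xi$ and $\log(1/\delta)$ such that, with probability at least $1-\delta$, we have $|\hat f_i(\mathbf S)-f_i(\mathbf S)|\le\xi$ for all $i$ and all profiles. Its strengths can be evaluated in polynomial time.*

For $U\subseteq\Omega$ and a nonnegative vector $Z=(Z_\omega)$, define the *entry value*

$$v^U_Z(T)=\sum_{\omega\in U}\mu_\omega\frac{a_\omega(T)}{a_\omega(T)+Z_\omega}.$$

This is what a newcomer with seeds $T$ wins in $U$ against total strength $Z$. It is nonincreasing in $Z$. It is monotone and submodular in $T$, because each term is a nondecreasing concave function of $a_\omega(T)$.

Put $b=\lfloor k/q\rfloor$ and $\lambda=\bar k/b$. A *block* is a set of at most $b$ nodes. The *total strength* of a family of blocks is the sum of their strengths.

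### 5.2. Guard selection

We first find a lottery over families of blocks against which every seed set has a small entry value.

**Lemma 5.2.** *Given a nonempty $U\subseteq\Omega$ and an integer $0\le m\le r$, one can compute in polynomial time a list of $R$ families of $m$ blocks, with total strengths $Z^1,\dots,Z^R$, such that with probability at least $1-\delta$,*

$$\frac1R\sum_tv^U_{Z^t}(T)\le(\lambda+1.1)\frac{\mu(U)}{m+1}\qquad\text{for all }|T|\le\bar k.$$

A newcomer who sees the chosen family can aim at the scenarios where it is unusually weak. Algorithm 1 therefore treats those scenarios again, with about half as many blocks.

**Algorithm 1** Guard-Selection

*Input:* a set $U_0\subseteq\Omega$. *Output:* a family of guard blocks.

For $j=0,1,\dots$, while $U_j\neq\emptyset$:

1. Set $m_j=\lfloor(2r/5)2^{-j}\rfloor$, and apply Lemma 5.2 to $U_j$ and $m_j$.
2. For each $\omega\in U_j$, let $\theta_\omega$ be the $\lceil R/4\rceil$-th smallest of $Z^1_\omega,\dots,Z^R_\omega$.
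3. Choose $t$ to minimize the weight of $\{\omega\in U_j:Z^t_\omega<\theta_\omega\}$, and call this set $U_{j+1}$.
4. Add the blocks of the $t$-th family to the output.

**Lemma 5.3.** *Algorithm 1 runs in polynomial time and returns at most $\lfloor4r/5\rfloor$ blocks. With probability at least $1-\delta$, their total strength $Z$ satisfies*

$$v^{U_0}_Z(T)\le(20\lambda+22)\frac{\mu(U_0)}r\qquad\text{for all }|T|\le\bar k.$$

### 5.3. Copy selection

A guard block may earn nothing for its holder. The next lemma compensates every influence without introducing a new seed.

**Lemma 5.4.** *Let $C_1,\dots,C_M$ be blocks, and put $\sigma=\hat\sigma(\bigcup_jC_j)$. In polynomial time one can choose $D_1,\dots,D_r$ among these blocks, with repetition, so that*

$$e_i:=\sum_\omega\mu_\omega\frac{a_\omega(D_i)}{\tilde A_\omega}\ge\frac{\sigma}{2(M+r)}\qquad\text{for all }i,$$

*where $\tilde A_\omega=\sum_ja_\omega(C_j)+\sum_ia_\omega(D_i)$.*

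### 5.4. The Guard-and-Copy algorithm

**Algorithm 2** Guard-and-Copy

*Input:* a contest, the budgets, and $q$. *Output:* a feasible profile.

1. Set $M=(q-1)r$ and $L=(M-\lfloor4r/5\rfloor)b$.
2. Run $L$ greedy steps on $\hat\sigma$, allowing repeated nodes, to obtain $W$. Divide $W$ into $L/b$ blocks.
3. Run Algorithm 1 on $U_0=\{\omega:a_\omega(W)>0\}$.
4. List the greedy and guard blocks as $C_1,\dots,C_M$, adding empty blocks if necessary.
5. Give $q-1$ of these blocks to each influence, with at most one guard block per influence.
6. Choose $D_1,\dots,D_r$ by Lemma 5.4. Let $S_i$ be the union of $D_i$ and the blocks given to $I_i$.

**Theorem 5.5.** *Consider any contest whose strengths can be evaluated in polynomial time, and let $2\le q\le k$. Algorithm 2 runs in polynomial time. With probability at least $1-\delta$, its output is $(100q^2\rho-11)$-stable for the payoffs $\hat f_i$. Moreover, $\hat f_i(\mathbf S)\ge\sigma/(2qr)$ for all $i$, where $\sigma=\hat\sigma(\bigcup_iS_i)$.*

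When strengths are additive, stability against coalitions removes the dependence on $\rho$. Consider a *Voronoi game* with finitely many sites, finitely many weighted customers, and arbitrary distances from customers to sites. Firm $i$ opens at most $k_i$ facilities. Several facilities, of the same or different firms, may occupy one site. Each customer is divided equally among the nearest facilities.

**Corollary 5.6.** *Every such Voronoi game in which all budgets are at least two has a 600-stable placement.*

## 6. Blind seeding

### 6.1. Adoption as a race

Fix a scenario. Draw independent uniform labels $\chi_{i,w}\in(0,1)$ for all influences $I_i$ and nodes $w$. Define

$$\tau_i(s)=d_\omega(s)+\min_{w\in N_\omega(s)}\chi_{i,w},$$

with $\tau_i(s)=\infty$ if $s$ cannot reach the user. The *arrival time* of $I_i$ is $\min_{s\in S_i}\tau_i(s)$.

Each recommendation counted in Lemma 3.1 has its own label, and each is equally likely to have the smallest one. Hence the adoption probability of $I_i$ equals the probability that it arrives first at a finite time. Given the scenario, the vectors $\tau_1,\dots,\tau_r$ are independent and identically distributed.

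### 6.2. Seed selection

Let $\beta$ be as in Eq. (2), and let $y_1$ be the arrival time of $I_1$. If the first competitor arrives at time $y$, define the *deficit*

$$\Delta(y)=\begin{cases}\beta-\mathbf 1[y_1<y],&y<\infty,\\ (\beta-1)\,\mathbf 1[y_1<\infty],&y=\infty.\end{cases}$$

The function $\Delta$ is nonincreasing and takes values in $[\beta-1,\beta]$. The expected deficit is $(\beta\,\mathbb E\mathcal F-\mathbb Ef_1)/n$.

Algorithm 3 bounds the deficit by a function that is linear in the competitors' seeds. Hedge can then handle all competitive seed sets at once.

**Algorithm 3** Blind-Seeding

Set $R=\lceil(n\ell r/\varepsilon)^2\ln n\rceil$. In each round $t=1,\dots,R$:

1. Obtain $x=x^t$ from Hedge. Form $S^t$ from $k_1$ independent draws from $x$.
2. Sample a fresh scenario and times $\tau_1,\dots,\tau_r$. Set $y_1=\min_{s\in S^t}\tau_1(s)$.
3. For finite $y$, let $Y(y)=\ell\sum_{j\ge2}\sum_{s:\tau_j(s)\le y}x_s$. Let $y^*$ be the least $y$ with $Y(y)\ge1$, or $\infty$ if there is none.
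4. For $j\ge2$, set $z_j(s)=\max\{0,\Delta(\tau_j(s))-\Delta(y^*)\}$. Give $z_2$ to Hedge.

Return $S^t$ for a uniformly random round $t$.

**Lemma 6.1.** *In every round, conditionally on the earlier rounds,*

$$\mathbb E\Big[\Delta(y^*)+\ell\sum_{j\ge2}\langle x,z_j\rangle\Big]\le0.$$

## 7. Lower bounds

Deterministic seed sets cannot in general give all influences the S-AM ratio $1-1/e$ at once.

**Theorem 7.1.** *Consider two influences with budget $k$ on a directed cycle of $n$ nodes, with all probabilities equal to one. No profile is $\alpha$-stable for $\alpha<2(1-k/n)$, even against single deviations.*

For blind seeding with equal budgets, Theorem 4.2 is within a factor $1-1/e$ of the best guarantee that holds on all networks. With one competitor, this loss is necessary.

**Theorem 7.2.** *Suppose that $k_1=\ell=k$.*

1. *For all $r\geq2$ and $k$ with $(r-1)k\ge2$, there is a network in which no random seed set secures more than $1/(2(r-1))$.*
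2. *For $r=2$, the largest share that can be secured is exactly $1/2$ in every network.*
3. *For $r=2$ and fixed $\varepsilon>0$, no randomized polynomial-time algorithm secures $(1-1/e)/2+\varepsilon$ for all networks and budgets, unless NP = RP.*

## 8. Conclusion

Adoption maximization retains provable guarantees when competitors respond. With equal budgets of at least two, guards and copies give deterministic seed sets that are stable within an absolute constant, for any number of influences. Against one unseen competitor with the same budget, the optimal polynomial-time market share is $(1-1/e)/2$, assuming NP ≠ RP. It remains to narrow the gap between 2 and 400, to treat budgets of one seed, and to decide whether the factor $\rho$ is needed.

## Appendix

**Proof of Lemma 3.1.** Couple the activation attempts with the live edges. By induction on the step, a node is activated at its distance from the set of all seeds. It receives exactly the influences that have a seed at that distance.

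Suppose that $1\le d^*<\infty$. A live in-neighbor $w$ transmits $I_i$ to $u$ exactly when some $s\in S_i$ is at distance $d^*-1$ from $w$. By the minimality of $d^*$, this is equivalent to $d_\omega(s)=d^*$ and $w\in N_\omega(s)$. If $d^*=0$, the formula is the uniform choice of a seed. Summing over the users gives the last claim. □

**Proof of Lemma 5.1.** Sample $R$ independent scenarios, each with weight $n/R$. Put $\eta=\xi/(4rn^2)$ and

$$a_\omega(S)=\sum_{d=0}^{n-1}\eta^dc^d_\omega(S).$$

This is a weighted coverage function that can be evaluated in polynomial time.

Fix a profile and a scenario with $d^*<\infty$, and write $c_i=c^{d^*}_\omega(S_i)$. Then $a_\omega(S_i)=\eta^{d^*}(c_i+g_i)$ with $0\le g_i\le2n\eta$. Since $\sum_jc_j\ge1$,

$$\Big|\frac{c_i+g_i}{\sum_j(c_j+g_j)}-\frac{c_i}{\sum_jc_j}\Big|\le\sum_jg_j\le\frac{\xi}{2n}.$$

If $d^*=\infty$, both shares are zero. So $\hat f_i$ is within $\xi/2$ of the empirical estimate of $f_i$ given by Lemma 3.1.

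There are at most $2^{nr}$ profiles. By Hoeffding's inequality and a union bound, $R=O(n^2\xi^{-2}(nr+\log(1/\delta)))$ samples make all these estimates accurate within $\xi/2$, with probability at least $1-\delta$. □

**Proof of Lemma 5.2.** Run Hedge for $R$ rounds. In round $t$, draw independent blocks $B_0,\dots,B_m$, each from $b$ independent draws from $x^t$. The $t$-th family is $B_1,\dots,B_m$. Write $v=v^U_{Z^t}$, and set

$$z^t(s)=v(B_0\cup\{s\})-v(B_0).$$

Give $z^t/\mu(U)$ to Hedge.

Condition on the earlier rounds. The $m+1$ blocks are exchangeable, and their shares in each scenario sum to at most one. Therefore $\mathbb Ev(B_0)\le\mu(U)/(m+1)$.

Given $Z^t$, the expected marginal gains of successive draws from $x^t$ are nonincreasing, since $v$ is monotone and submodular. The first $b$ of them sum to $\mathbb Ev(B_0)$, and the next is $\mathbb E\langle x^t,z^t\rangle$. Thus $\mathbb E\langle x^t,z^t\rangle\le\mathbb Ev(B_0)/b$. Consequently,

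$$Q_t=v(B_0)+\bar k\langle x^t,z^t\rangle\in[0,(\bar k+1)\mu(U)]$$

has conditional mean at most $(1+\lambda)\mu(U)/(m+1)$.

Submodularity also gives $v(T)\le v(B_0)+\sum_{s\in T}z^t(s)$. By Eq. (1), simultaneously for all $|T|\le\bar k$,

$$\frac1R\sum_tv^U_{Z^t}(T)\le\frac1R\sum_tQ_t+\bar k\,\mu(U)\sqrt{\frac{\ln n}R}.$$

Take $R=\Theta(\bar k^2(m+1)^2\log(n/\delta))$ with a sufficiently large constant. The last term is then at most $0.05\,\mu(U)/(m+1)$. By Azuma's inequality, with probability at least $1-\delta$, the average of the $Q_t$ exceeds $(1+\lambda)\mu(U)/(m+1)$ by at most the same amount. □

**Proof of Lemma 5.3.** We have $\sum_jm_j\le4r/5$. If $m_j=0$, all total strengths and thresholds vanish, so $U_{j+1}=\emptyset$. Hence there are $O(1+\log r)$ stages. Divide the failure probability among them, and assume that all succeed.

Consider stage $j$. For each $\omega\in U_j$, fewer than $R/4$ indices satisfy $Z^t_\omega<\theta_\omega$. Averaging over $t$ gives $\mu(U_{j+1})\le\mu(U_j)/4$.

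At least $R/4$ indices satisfy $Z^t_\omega\le\theta_\omega$. Hence

$$\frac{a_\omega(T)}{a_\omega(T)+\theta_\omega}\le\frac4R\sum_t\frac{a_\omega(T)}{a_\omega(T)+Z^t_\omega}.$$

On $U_j\setminus U_{j+1}$, the final total strength satisfies $Z_\omega\ge\theta_\omega$. We also have $m_j+1\ge(2r/5)2^{-j}$ and $\mu(U_j)\le4^{-j}\mu(U_0)$. Lemma 5.2 now gives

$$v_Z^{U_j\setminus U_{j+1}}(T)\le4(\lambda+1.1)\frac{\mu(U_j)}{m_j+1}\le10(\lambda+1.1)\,2^{-j}\,\frac{\mu(U_0)}r.$$

The sets $U_j\setminus U_{j+1}$ partition $U_0$. Summing over $j$ proves the bound. □

**Proof of Lemma 5.4.** Assume $\sigma>0$, and discard the scenarios in which all blocks have strength zero. The remaining weight is $\sigma$. Start with arbitrary copies and consider

$$\Phi=\sum_\omega\mu_\omega\ln\tilde A_\omega.$$

For every choice of copies, $\tilde A_\omega$ lies between $\sum_ja_\omega(C_j)$ and $r+1$ times that sum. So $\Phi$ varies by at most $\sigma\ln(r+1)$.

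Suppose that $e_i<\sigma/(2(M+r))$, and remove $D_i$. Its original is still present, so $y=a_\omega(D_i)/\tilde A_\omega\le1/2$. On this range, $-\ln(1-y)\le(2\ln2)y$. The removal therefore lowers $\Phi$ by less than $\sigma\ln2/(M+r)$.

The remaining total $A'_\omega$ is a sum of $M+r-1$ block strengths. By averaging, one of those blocks, say $C$, satisfies

$$\sum_\omega\mu_\omega\frac{a_\omega(C)}{A'_\omega}\ge\frac\sigma{M+r-1}.$$

Set $D_i=C$. Each ratio in this sum lies in $[0,1]$, where $\ln(1+y)\ge y\ln2$. The insertion therefore raises $\Phi$ by at least $\sigma\ln2/(M+r-1)$.

The net increase exceeds $\sigma\ln2/(M+r)^2$. After at most $(M+r)^2\log_2(r+1)$ replacements, no violating index remains. □

**Proof of Theorem 5.5.** Each $S_i$ is a union of $q$ blocks, so $|S_i|\le qb\le k$. Put $A_\omega=\sum_ia_\omega(S_i)$. The guard blocks belong to distinct influences, so monotonicity gives $A\ge Z$. Subadditivity gives $A\le\tilde A$.

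*Payoffs.* Since $D_i\subseteq S_i$ and $M+r=qr$, Lemma 5.4 gives

$$\hat f_i(\mathbf S)\ge e_i\ge\frac\sigma{2qr}. \tag{A.1}$$

*Entry values.* Let $|T|\le\bar k$. We have $\mu(U_0)=\hat\sigma(W)\le\sigma$ and $L\ge rb/5$. By the greedy bound on marginal gains, the scenarios outside $U_0$ in which $T$ has positive strength have weight at most $\bar k\sigma/L\le5\lambda\sigma/r$. Together with Lemma 5.3, this gives

$$v^\Omega_A(T)\le(25\lambda+22)\frac\sigma r. \tag{A.2}$$

*Deviations.* Let a coalition $J$ change its sets to $T_j$. In one scenario, write $X=\sum_{j\in J}a_\omega(S_j)$, $X'=\sum_{j\in J}a_\omega(T_j)$ and $O=A_\omega-X$. Then

$$\frac{X'}{X'+O}\le\frac{X+X'}{X+X'+O}\le\frac X{A_\omega}+\sum_{j\in J}\frac{a_\omega(T_j)}{a_\omega(T_j)+A_\omega}.$$

These inequalities also hold when a denominator vanishes, by the convention $0/0=0$. Summing over the scenarios and using Eqs. (A.1) and (A.2),

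$$\sum_{j\in J}\hat f_j(\mathbf T)\le\big(1+2q(25\lambda+22)\big)\sum_{j\in J}\hat f_j(\mathbf S).$$

Finally, $k\le qb+q-1\le(2q-1)b$, so $\lambda\le(2q-1)\rho$. The factor is therefore at most $1+2q(50q-3)\rho\le100q^2\rho-11$. □

**Proof of Theorem 4.1.** Put $\alpha=100q^2\rho$ and $\xi=1/(\alpha qr)$. Apply Lemma 5.1 and then Theorem 5.5, each with failure probability $\delta/2$.

A single seed without competition has adoption at least one. The first greedy step therefore gives $\sigma\ge1-\xi$, and hence $\hat f_i(\mathbf S)\ge1/(3qr)$.

(1) For any deviation of a coalition $J$,

$$\begin{aligned}\sum_{j\in J}f_j(\mathbf T)&\le(\alpha-11)\sum_{j\in J}\hat f_j(\mathbf S)+|J|\xi\\&\le\alpha\sum_{j\in J}f_j(\mathbf S)+|J|\Big((\alpha+1)\xi-\frac{11}{3qr}\Big).\end{aligned}$$

The last bracket is negative, since $(\alpha+1)\xi\le2/(qr)$.

(2) We have $f_i(\mathbf S)\ge\sigma/(2qr)-\xi$ and $\mathcal F(\mathbf S)\le\sigma+r\xi$. Thus

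$$f_i(\mathbf S)-\frac{\mathcal F(\mathbf S)}{3qr}\ge\frac{\sigma}{6qr}-2\xi>0.$$

(3) Here $qb\ge k-q\ge k(1-1/q)$. Hence

$$1\ge\frac L{rk}\ge\Big(1-\frac9{5q}\Big)\Big(1-\frac1q\Big)\ge1-\frac{2.8}q.$$

By concavity, $1-e^{-L/(rk)}\ge(1-1/e)L/(rk)\ge1-1/e-1.8/q$. Compare $W$ with the union of an optimal profile, which has at most $rk$ nodes. The greedy bound gives

$$\mathcal F(\mathbf S)\ge(1-1/e-1.8/q)\,\mathrm{OPT}-2r\xi.$$

The claim follows from $2r\xi\le0.2/q$ and $\mathrm{OPT}\ge1$. □

**Proof of Corollary 5.6.** Divide each firm into agents with budgets two or three, so that $\rho\le3/2$. Let $V$ contain three copies of each site. For customer $\omega$ and $0<\eta<1$, put $a_\omega(S)=\sum_{s\in S}\eta^{d_\omega(s)}$, where $d_\omega(s)$ is the customer's distance to $s$.

Theorem 5.5 with $q=2$ gives a 600-stable profile of the agents. There are finitely many profiles, so one of them is 600-stable along a sequence $\eta\to0$.

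In this limit, the total payoff of a firm's agents tends to the firm's Voronoi payoff, for every profile. Every deviation of a set of firms can be carried out by the coalition of their agents. The stability inequalities pass to the limit. □

**Proof of Lemma 6.1.** Fix $x$ and the scenario. Given $\tau_2,\dots,\tau_r$, let $\zeta$ be a random time with

$$\Pr[\zeta\le y\mid\tau_2,\dots,\tau_r]=\min\{1,Y(y)\}$$

for finite $y$, and with its remaining mass at $\infty$. We take $\zeta$ independent of $y_1$.

Thus $\zeta$ has mass $\ell x_s$ at $\tau_j(s)$ for each pair $(j,s)$ with $j\ge2$ and $\tau_j(s)<y^*$. All its other mass is at $y^*$. Since $\Delta$ is nonincreasing,

$$\Delta(y^*)+\ell\sum_{j\ge2}\langle x,z_j\rangle=\mathbb E[\Delta(\zeta)\mid y_1,\tau_2,\dots,\tau_r].$$

It remains to show that $\mathbb E\Delta(\zeta)\le0$.

Let $P(y)=\Pr[\zeta\le y]$ and $H(y)=\Pr[y_1\le y]$. Both are continuous at finite $y$, because the labels have no atoms. Put $X(y)=\sum_{s:\tau_1(s)\le y}x_s$. The vectors $\tau_j$ have the same law, so

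$$P(y)\le(r-1)\,\mathbb E\min\{1,\ell X(y)\}.$$

The function $1-(1-X)^{k_1}$ is concave and nondecreasing on $[0,1]$, and vanishes at zero. Hence it is at least $(1-(1-1/\ell)^{k_1})\min\{1,\ell X\}$. It follows that

$$H(y)=\mathbb E\big[1-(1-X(y))^{k_1}\big]\ge2\beta P(y).$$

Let $\pi=\Pr[\zeta<\infty]$. Then $\Pr[y_1<\infty]\ge2\beta\pi$, and continuity gives $\int P\,dP=\pi^2/2$ over the finite times. By independence,

$$\begin{aligned}\mathbb E\Delta(\zeta)&=\beta\pi-\int H\,dP-(1-\pi)(1-\beta)\Pr[y_1<\infty]\\&\le\beta\pi-\beta\pi^2-2\beta(1-\beta)\pi(1-\pi)\\&=\beta\pi(1-\pi)(2\beta-1).\end{aligned}$$

This is nonpositive because $\beta\le1/2$. □

**Proof of Theorem 4.2.** Fix $T_2,\dots,T_r$. In one round, let $y$ be the first arrival time of these sets. Since $\Delta$ is nonincreasing and the $z_j$ are nonnegative,

$$\Delta(y)\le\Delta(y^*)+\sum_{j\ge2}\sum_{s\in T_j}z_j(s).$$

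The construction is symmetric in the competitors. Hence $z_2,\dots,z_r$ have the same expectation given the earlier rounds.

The vectors $z_2$ lie in $[0,1]^V$, so Eq. (1) applies to each of the at most $\ell(r-1)$ terms of the double sum. Average over the rounds and take expectations. By Lemma 6.1, the average expected deficit is at most

$$\ell(r-1)\sqrt{\frac{\ln n}{R}}\le\frac\varepsilon n.$$

The set $S^t$ is independent of the scenario and labels of round $t$. The output therefore satisfies $\beta\,\mathbb E\mathcal F-\mathbb Ef_1\le\varepsilon$. It is nonempty, so $\mathcal F\ge1$, and $\mathbb Ef_1\ge(\beta-\varepsilon)\mathbb E\mathcal F$. □

**Proof of Theorem 7.1.** One influence has adoption at most $n/2$. Let $S$ be the seed set of the other. If $S$ is empty, any single seed wins all nodes. Otherwise, let the first influence select the successors of the nodes of $S$. It then reaches every node outside $S$ strictly first, and obtains at least $n-k$. □

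**Proof of Theorem 7.2.** (1) Take $(r-1)k$ isolated nodes, and let the competitors partition them. Each seed of $I_1$ earns $1/2$, so $f_1\le k/2$, whereas $\mathcal F=(r-1)k$.

(2) The payoff $f_1-f_2$ defines a finite symmetric zero-sum game on the nonempty seed sets. Its value is zero by the minimax theorem. An optimal mixed strategy secures $1/2$, and it also does so against the empty set.

Against an independent copy of any random seed set, the two influences have equal expected adoption. So no larger share can be secured.

(3) Take a coverage instance with $m$ sets and $Q$ elements. By duplicating all elements equally, assume $Q\ge4(k+m)/\varepsilon$. Create a node for each set, with edges to the nodes of its elements. Give each element node edges to $M=\lceil4/\varepsilon\rceil$ private leaves. All probabilities equal one.

Suppose that $k$ sets cover all elements, and let the competitor select their nodes. Then $\mathcal F\ge MQ$. Let $\operatorname{cov}(S_1)$ count the elements covered by the set nodes in $S_1$.

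At most $kM$ leaves belong to $S_1$ or have their element node in $S_1$. Any other leaf adopts $I_1$ with probability $1/2$ if its element is covered by $S_1$, and with probability zero otherwise. Hence

$$f_1\le\tfrac12M\operatorname{cov}(S_1)+kM+Q+m\le\tfrac12M\operatorname{cov}(S_1)+\tfrac12\varepsilon MQ.$$

An algorithm that secures $(1-1/e)/2+\varepsilon$ must therefore satisfy $\mathbb E\operatorname{cov}(S_1)\ge(1-1/e+\varepsilon)Q$. With probability at least $\varepsilon/2$, its output covers more than $(1-1/e+\varepsilon/2)Q$ elements.

The algorithm is never given the competitor's cover, and the coverage of its output can be checked. Repeating it thus solves the gap problem of [27], with parameter $\varepsilon/2$, with one-sided error. This implies NP = RP. □

## References

[1] Y. Liu, Y. Hu, S. Yu, X. Zhou, K. Li, Conformity-aware adoption maximization in competitive social networks, Neurocomputing (2024) 127224.

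[2] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: KDD, 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier, Maximizing social influence in nearly optimal time, in: SODA, 2014.

[4] S. Seddighin, Maximizing social influence in almost linear time, arXiv:2609.36236, 2026.

[5] Z. Zhang, Budget-independent influence maximization in nearly linear time, arXiv:2609.23604, 2026.

[6] S. Bharathi, D. Kempe, M. Salek, Competitive influence maximization in social networks, in: WINE, 2007.

[7] T. Carnes, C. Nagarajan, S.M. Wild, A. van Zuylen, Maximizing influence in a competitive social network: A follower's perspective, in: ICEC, 2007.

[8] Y. Lin, J.C.S. Lui, Algorithmic design for competitive influence maximization problems, arXiv:1410.8664, 2014.

[9] H. Li, S.S. Bhowmick, J. Cui, Y. Gao, J. Ma, GetReal: Towards realistic selection of influence maximization strategies in competitive networks, in: SIGMOD, 2015.

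[10] A. Ansari, M. Dadgar, A. Hamzeh, J. Schlötterer, M. Granitzer, Competitive influence maximization: Integrating budget allocation and seed selection, arXiv:1912.12283, 2019.

[11] B. Wilder, Equilibrium computation and robust optimization in zero sum games with submodular structure, in: AAAI, 2018.

[12] S. Goyal, M. Kearns, Competitive contagion in networks, in: STOC, 2012.

[13] N. Alon, M. Feldman, A.D. Procaccia, M. Tennenholtz, A note on competitive diffusion through social networks, Inform. Process. Lett. 110 (2010) 221–225.

[14] V. Tzoumas, C. Amanatidis, E. Markakis, A game-theoretic analysis of a competitive diffusion process over social networks, in: WINE, 2012.

[15] C. Dürr, N.K. Thang, Nash equilibria in Voronoi games on graphs, in: ESA, 2007.

[16] O. Ben-Porat, M. Tennenholtz, Shapley facility location games, arXiv:1709.10278, 2017.

[17] R. Frongillo, M. Hsu, M. Monroe, A. Thilagar, Equilibria in large position-optimization games, arXiv:2602.15225, 2026.

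[18] Y. Cheng, Z. Jiang, K. Munagala, K. Wang, Group fairness in committee selection, in: EC, 2019.

[19] Z. Jiang, K. Munagala, K. Wang, Approximately stable committee selection, in: STOC, 2020.

[20] S. Fish, Y.A. Gonczarowski, S. Hart, Stable menus of public goods: A matching problem, arXiv:2402.11370, 2024.

[21] M. Streeter, D. Golovin, An online algorithm for maximizing submodular functions, in: NIPS, 2008.

[22] R.W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, Internat. J. Game Theory 2 (1973) 65–67.

[23] S. Agrawal, Y. Ding, A. Saberi, Y. Ye, Correlation robust stochastic optimization, in: SODA, 2010.

[24] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, K. Wang, Six candidates are often enough to win a voter majority, in: STOC, 2025.

[25] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1978) 265–294.

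[26] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[27] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.
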